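# Minimax Rates for Testing Correlation Structures of Matrix-Valued Observations with Beta Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent $p\times q$ matrices with Kronecker covariance, where the temporal factor is unknown. Chen et al. (2020) detect a row correlation of order $\{\log p/(nq)\}^{1/2}$ under sub-Gaussian innovations, and this rate is optimal for Gaussian data. We determine how far it can be improved when the innovations have density proportional to $(1-w^2)^{\beta-1}$ on $(-1,1)$, with known $0<\beta<2$. For factors with eigenvalues bounded above and below, the minimax separation rate is
$$\Big(\frac{\log p}{nq}\Big)^{1/2}\max\Big\{\frac{\log p}{nq},\ \min\Big(1,\frac{q}{np}\Big)\Big\}^{1/\beta-1/2}.$$
We assume $p\to\infty$, $\log p=o(nq)$, $n\ge10\log p$ and $\log n\le p^{o(1)}$. For $\beta>1$ the upper bound needs one further dimension condition, which is implied by that of Chen et al. The Gaussian rate is therefore improvable exactly when $q=o(np)$, and the unknown temporal covariance slows the rate exactly when $q^2\gg p\log p$. Between these thresholds, lengthening the series leaves the rate unchanged for uniform innovations and worsens it for $\beta<1$. The lower bound also covers support recovery and two-sample testing.

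## 1 Introduction

When a panel of $p$ series is observed at $q$ times in each of $n$ units, inference on the correlations among the series has to allow for dependence over time. Chen et al. (2020) model the observations as
$$X_k=A^{1/2}W_kB^{1/2},\qquad k=1,\dots,n, \tag{1}$$
where the entries of the $W_k$, called innovations below, are i.i.d. and sub-Gaussian. With $B$ as a nuisance parameter, they test
$$H_0:\ A\text{ is diagonal}\qquad\text{versus}\qquad H_1:\ A\text{ is not diagonal}. \tag{2}$$
Their Condition (C3) requires $q^3\log q\,\log^3\max(p,q,n)=o(np)$. Under it, their test behaves as if $B$ were known and detects one correlation of order $\{\log p/(nq)\}^{1/2}$. Their matching lower bound comes from a Gaussian construction, so it describes the worst innovation law in the class.

This leaves two questions. How much better can one do for other laws in the class? Is the nuisance parameter still harmless at the better rate?

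We answer both for the symmetric Beta laws with $0<\beta<2$, under the conditions in the abstract. The smallest detectable correlation has the following order.

| Range of $q$ | General $\beta$ | Uniform law ($\beta=1$) |
|---|---|---|
| $q\le\sqrt{p\log p}$ | $\{\log p/(nq)\}^{1/\beta}$ | $\log p/(nq)$ |
| $\sqrt{p\log p}\le q\le np$ | $\{\log p/(nq)\}^{1/2}\{q/(np)\}^{1/\beta-1/2}$ | $\sqrt{\log p}/(n\sqrt p)$ |
| $q\ge np$ | $\{\log p/(nq)\}^{1/2}$ | $\{\log p/(nq)\}^{1/2}$ |

*Table 1. Minimax separation rates when $B$ is unknown.*

When $B$ is known, the rate in the first row applies for every $q$. Our main result is the lower bound in the other two rows, which is caused entirely by the nuisance parameter. The upper and lower bounds agree including logarithmic factors, and no sparsity of $A$ is assumed.

For example, take uniform innovations with $n=p^2$ and $q=p^{0.9}$, so that (C3) holds. Up to logarithms, the Gaussian rate is $p^{-1.45}$, the minimax rate is $p^{-2.5}$, and the rate with known $B$ is $p^{-2.9}$.

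### 1.1 Literature Review

Cai, Liu and Xia (2013) established the optimality of maximum-type covariance tests for vectors. For matrix normal data, Xia and Li (2017) tested precision matrices, and Chen and Liu (2018) tested independence from a single matrix. These results have the Gaussian rate.

Franks et al. (2021) showed that an unrestricted second factor can slow the estimation of the first. Their lower bound departs from the oracle rate only when $q>np$. McCormack and Hoff (2023) studied efficiency in the Gaussian Kronecker model, and He and Cheng (2026) sharpened the sample threshold for tensors. The loss found here begins at $q\asymp\sqrt{p\log p}$ and occurs even when the condition number of $B$ is arbitrarily close to one.

Fast rates at the edge of a support are classical in fixed dimension (Ibragimov and Has'minskii, 1981). Yi and Neykov (2021) gave dimension-dependent upper and lower bounds for the full coefficient vector in regression with uniform noise. Our pre-whitening step adapts their argument that observations near the edge constrain every direction. Learning a linear image of a cube goes back to Frieze, Jerrum and Kannan (1996), and Auddy and Yuan (2023) obtained root-$n$ minimax rates for high-dimensional independent component analysis over moment classes. We know of no earlier rate for (2) faster than the Gaussian one, and no earlier lower bound of the form in the second row of Table 1.

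Our lower bound uses two ideas from convex geometry. One is the transport bound on the second derivative of a marginal log-density, due to Ball, Barthe and Naor (2003) and Artstein et al. (2004). The other is the random paving theorem of Bourgain and Tzafriri (1991), in the form given by Tropp (2008).

### 1.2 The Kronecker Model with Beta Innovations

The square roots in (1) are the symmetric positive definite ones. The innovations have density
$$f(w)\propto(1-w^2)^{\beta-1},\qquad |w|<1,$$
where $\beta\in(0,2)$ is fixed and known. Their variance is $\sigma^2=1/(2\beta+1)$. The values $\beta=1/2,1,3/2$ give the arcsine, uniform and semicircle laws. The eigenvalues of $A=(a_{ij})$ and $B$ lie in $[c_0^{-1},c_0]$ for a fixed $c_0>1$.

Let $r_{ij}=a_{ij}/(a_{ii}a_{jj})^{1/2}$. The minimax risk at separation $\rho$ is
$$\mathcal R(\rho)=\inf_\Phi\Big\{\sup_{A\text{ diagonal},\,B}\mathsf E\,\Phi+\sup_{\max_{i\ne j}|r_{ij}|\ge\rho,\ B}\mathsf E(1-\Phi)\Big\},$$
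where the infimum is over all tests. Define
$$u=\frac{\log p}{nq},\quad \gamma=\min\Big(1,\frac q{np}\Big),\quad \epsilon=\max(u,\gamma),\quad \delta=\epsilon^{1/\beta},\quad \rho^*=\delta\sqrt{u/\epsilon}.$$
Then $\rho^*$ is the rate in Table 1.

A heuristic explains the formula. About $nq\epsilon$ innovations of each series lie within $\delta$ of $\pm1$. A correlation $\rho$ displaces them by order $\rho$, which is visible when $nq\epsilon(\rho/\delta)^2\gg\log p$. A thinner layer is more informative, but it must contain $\log p$ points, so $\epsilon\ge u$. Moreover, a column of $B^{-1/2}$ has $q$ unknown entries and can reposition about $q$ of the $np$ whitened observations in that column, so $\epsilon\ge\gamma$.

### 1.3 Roadmap

Section 2 constructs the test, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 One-Sample Testing of Non-correlation

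If $\epsilon$ stays away from zero, it suffices to threshold the correlations of $\tilde A=(nq)^{-1}\sum_kX_kX_k'$ at $\rho/2$. The procedure below is for $\epsilon\to0$.

Let $K_0\to\infty$ slowly, and put
$$L=\log K_0,\quad K=\log L,\quad \epsilon_1=K_0\epsilon,\quad\delta_1=\epsilon_1^{1/\beta},\quad h=K\delta_1,\quad H=L\delta_1,$$
$$b=\lceil\log p\rceil,\quad n_1=\lfloor n/3\rfloor,\quad n_0=\lfloor n/(9b)\rfloor,\quad m=\lceil n_0q\epsilon_1\rceil .$$
We use three disjoint subsamples. The first has $n_1$ matrices. Each of the other two has $b$ batches, and a batch consists of three groups of $n_0$ matrices, numbered $g=0,1,2$.

### 2.1 Pre-whitening Procedure

Stack the first subsample into an $n_1p\times q$ matrix $X$, and let $\tilde B=X'X/(n_1p)$. Each row of $X$ carries the label $i\in\{1,\dots,p\}$ of its series. By symmetry and the Paley–Zygmund inequality, there is $c_1>0$ such that $\mathsf P(w'v\ge c_1)\ge c_1$ for every vector $w$ of innovations and every unit vector $v$.

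Call an $n_1p\times q$ matrix $Y$ *admissible* if its entries lie in $[-1,1]$ and, for every set $I$ of at least $p/2$ labels, the property
$$\max_{r\text{ with label in }I}|Y_{r\cdot}v|\ \ge\ (1-\delta_1)|v_l|+c_1\|v_{-l}\|\qquad\text{for all }v\in\mathbb R^q \tag{3}$$
holds for all columns $l$ when $q\ge p$, and for all but at most $q/4$ columns when $q<p$. Here $v_{-l}$ omits the $l$th coordinate.

Choose $\hat\Omega$ with $\|\tilde B^{1/2}\hat\Omega-I\|\le\epsilon^{1/4}$ such that $X\hat\Omega$ becomes admissible after the rows of each label are multiplied by some positive number. If there is no such matrix, put $\hat\Omega=\tilde B^{-1/2}$. The constraints are semialgebraic, so the choice can be made measurably.

### 2.2 Global Testing Procedure

Define
$$\psi(z)=\frac h{h+(1-|z|)_+},\qquad \phi(z)=\arctan\frac{z-1}H+\arctan\frac{z+1}H .$$
These functions act on vectors coordinatewise.

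Fix a batch and a set $J$ of at least $q/2$ columns. Let $y_i^{(g)}$ be the vector of entries $(X_k\hat\Omega)_{il}$ with $k$ in group $g$ and $l\in J$. Let $t_i$ be the $m$th largest absolute entry of $y_i^{(0)}$, and put $z_i^{(g)}=y_i^{(g)}/t_i$. Call label $i$ *sharp* in this batch if, for $g=1,2$,
$$\#\{e:\ ||z^{(g)}_{i,e}|-1|\le h\}\ge m\qquad\text{and}\qquad\|\psi(z_i^{(g)})\|^2\le K^3m. \tag{4}$$
If $q\ge p$, let $J$ contain all columns. Otherwise choose $J$ to maximize the number of sharp label–batch pairs in the second subsample.

In each batch of the third subsample, compute
$$T_{ij}^{(g)}=\langle\phi(z_i^{(g)}),\,y_j^{(g)}\rangle,\qquad j\ne i,\quad g=1,2.$$
Flag the pair $(i,j)$ if label $i$ is not sharp, if $t_i\notin[1/K,K]$, or if
$$|T_{ij}^{(1)}|>L^2\sqrt m\qquad\text{or}\qquad\Big|\sum_{v\ne i}T_{iv}^{(1)}T_{iv}^{(2)}\Big|>L^4m\sqrt p. \tag{5}$$
The test rejects $H_0$ if some pair is flagged in more than half of the batches.

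**Remark 1.** Strong mixing among the series smooths the edge and violates (4). The first statistic in (5) detects one large correlation. The second detects many small ones, which could otherwise cancel it. The searches for $\hat\Omega$ and $J$ are not claimed to take polynomial time.

## 3 Theoretical Properties

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^d}$ for moment norms. Constants $c,C$ may change between lines and do not depend on $n,p,q$. We use the following conditions.

- **(D1)** $p\to\infty$, $q\ge2$ and $\log p=o(nq)$.
- **(D2)** $n\ge10\log p$.
- **(D3)** If $\beta>1$, then $\min\{q^3/(np^2\log p),\ p\log p/(nq)\}=O(1)$.
- **(D4)** $\log n\le p^{o(1)}$.

**Remark 2.** Condition (D3) is empty for $\beta\le1$. It follows from (C3), and it holds for every $q$ when $n^4\ge p\log^2p$. None of the conditions requires $q<np$.

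### 3.1 Rates for Testing of Non-correlation

We begin with attainability.

**Theorem 1.** *Suppose that (D1)–(D3) hold. If $\rho/\rho^*\to\infty$, then $\mathcal R(\rho)\to0$.*

The main result shows that no test improves on this rate.

**Theorem 2.** *Suppose that (D1) and (D4) hold. If $\rho=o(\rho^*)$, then $\mathcal R(\rho)\to1$. This remains true when the null is restricted to $A=I$ and the alternative to matrices with a single correlated pair.*

The oracle problem provides the benchmark.

**Theorem 3.** *Suppose that (D1) and (D2) hold and that $B$ is known. The minimax risk tends to $0$ if $\rho/u^{1/\beta}\to\infty$, and to $1$ if $\rho=o(u^{1/\beta})$.*

**Remark 3.** Under (D1)–(D4), the oracle rate is attainable with unknown $B$ if and only if $q^2=O(p\log p)$. This threshold does not involve $n$. The Gaussian rate is optimal if and only if $np=O(q)$.

**Remark 4.** For arcsine innovations the middle rate is $q\sqrt{\log p}/(n^2p^{3/2})$, which grows linearly in $q$. Discarding time points does not help, because the retained columns are still mixtures of all $q$ columns of innovations.

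### 3.2 Lower Bounds for Support Recovery and Correlation Matrix Equality

**Corollary 1.** *Suppose that (D1) and (D4) hold and that $\rho=o(\rho^*)$.*

*(i) Over the class in which every nonzero correlation has absolute value at least $\rho$, any estimator of the support of $A$ has maximal error probability at least $1/2-o(1)$.*

*(ii) Let two independent groups follow the model of Section 1.2, one of size $n$ and the other of any size. For testing equality of their row correlation matrices against a difference of at least $\rho$ in some entry, the minimax risk tends to $1$.*

## 4 Conclusions

Within the matrix sub-Gaussian model, the Gaussian rate can be improved by a power of the sample size. For Beta innovations, under (D1)–(D4), the unknown temporal covariance limits that improvement through the ratio $q/(np)$ and removes it once the ratio is of order one.

We have not determined sharp constants, or upper bounds for the two problems in Corollary 1. Attainability for $\beta>1$ without (D3), adaptation to $\beta$, and attainability in polynomial time also remain open.

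---

# Supplementary Material

Section A.1 derives the theorems from eight lemmas, which are stated and proved in Section A.2. We argue along arbitrary sequences of parameters and pass to subsequences when convenient, so the conclusions are uniform. Standard concentration inequalities can be found in Vershynin (2018).

We use the following properties of an innovation $w$. For $0<x\le1$, we have $\mathsf P(|w|\ge1-x)\asymp x^\beta$, and any interval of length $x$ has probability at most $Cx^{\min(\beta,1)}$. Integration by parts gives Stein's identity
$$\mathsf E[wF(w)]=\mathsf E[\tau(w)F'(w)],\qquad \tau(w)=\frac{1-w^2}{2\beta},\qquad\mathsf E\tau(w)=\sigma^2. \tag{6}$$
Smooth functions of independent innovations satisfy the Poincaré inequality $\operatorname{Var}F\le(2\beta)^{-1}\mathsf E\|\nabla F\|^2$. This follows from the spectral gap of the Jacobi operator and tensorization (Bakry, Gentil and Ledoux, 2014).

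## A.1 Proofs of Theorems

### Proof of Theorem 1

If $\epsilon$ stays away from zero, then $\rho^*\asymp\sqrt u$. By the Hanson–Wright inequality, the largest entry of $\tilde A-\sigma^2q^{-1}\operatorname{tr}(B)A$ in absolute value is $O_P(\sqrt u)$. The threshold test therefore succeeds.

Now let $\epsilon\to0$. Choose $K_0\to\infty$ so slowly that every fixed power of it is both $o(1/\epsilon)$ and $o(\rho/\rho^*)$. Then $m\ge cK_0$ and $m\asymp n_0q\epsilon_1=o(n_0q)$. By moving a bounded scalar between $A$ and $B$, assume that $\sigma^2\operatorname{tr}A=p$.

Put $G=B^{1/2}\hat\Omega$. By Lemma 1, with probability tending to one,
$$\|G-I\|\le2\epsilon^{1/4}. \tag{7}$$
Under $H_0$ the lemma also provides a scalar $\mu$ and a set $J^*$ of at least $q/2$ columns, containing all columns if $q\ge p$, such that
$$\|(\mu G-I)_{\cdot l}\|\le C\delta_1\qquad\text{for }l\in J^*. \tag{8}$$
We condition on a first subsample with these properties.

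*Size.* Under $H_0$ the labels are independent, and sharpness does not depend on their scales. For fixed $J$, the $pb$ sharpness indicators in the second subsample are thus i.i.d., with mean $\pi(J)$, say. Lemma 2 gives $\pi(J^*)\to1$. If $q<p$, Hoeffding's inequality and a union bound over at most $2^p$ sets show that all empirical frequencies are within $O_P(b^{-1/2})$ of their means. Hence the selected set satisfies $\pi(J)\to1$ in probability.

Let $\psi_H(z)=H/\{H+(1-|z|)_+\}$. Direct calculation gives
$$|\phi|+H\phi'\le C\psi_H,\qquad \psi_H\le(L/K)\psi. \tag{9}$$
A sharp label therefore has $\|\phi(z_i^{(g)})\|^2\le L^3m$ for large $p$. Given the data of such a label $i$, the $T_{ij}^{(g)}$ are independent and centered, with variances at most $CL^3m$.

By Chebyshev's inequality and Lemma 2, each pair is flagged in a given batch with probability at most some $\eta=o(1)$. The batches are independent, so the probability of rejection is at most $p^22^b\eta^{b/2}\to0$.

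*Power.* We first note that
$$\min(\delta^2,\sqrt p\,\rho^{*2})=O(\rho^*). \tag{10}$$
If $\epsilon=u$, this holds because $\rho^*=\delta$. Suppose that $\epsilon=\gamma$. For $\beta\le1$, we have $\sqrt p\rho^*\le\sqrt{pu\gamma}\le\sqrt{\log p}/n$. For $\beta>1$, (D3) says that $\min(\gamma^2/u,pu)=O(1)$, while $\delta^2/\rho^*\le\gamma/\sqrt u$ and $\sqrt p\rho^*\le\sqrt{pu}$.

By Markov's inequality, it suffices to find a pair that is flagged in a given batch with probability tending to one. Write
$$M=A^{1/2},\qquad s_i^2=\sum_{j\ne i}M_{ij}^2,\qquad s=\max_is_i.$$
For the label $i$ chosen below, condition on $J$ and $t_i$. We may assume $t_i\in[1/K,K]$, since otherwise the pair is flagged.

If $s>\sqrt L\delta_1$, take $i$ with $s_i=s$. By Lemma 3, this label fails to be sharp with probability tending to one.

Suppose that $s\le\sqrt L\delta_1$, and condition also on the innovations of label $i$. We need only consider sequences along which its conditional probability of being sharp stays away from zero. Lemma 4 then gives
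$$T_{ij}^{(g)}=\Lambda_g\Big\{\sum_{v\ne i}M_{jv}M_{iv}(1+\eta_{gv})+\zeta_gM_{ij}\Big\}+N_j^{(g)},\qquad \Lambda_g\ge\frac{\sqrt m}{K_0^{1/\beta}\rho^*}. \tag{11}$$
Here $\Lambda_g$ and $\eta_{gv}$ are nonrandom, $\max_v|\eta_{gv}|\to0$, and $\zeta_g=o(1)$ on the event of sharpness. The vectors $N^{(1)},N^{(2)}$ are independent and centered, and their covariance matrices have norm at most $CL^3m$. The remaining estimates are on the event of sharpness.

If $s\ge K_0^{1+1/\beta}p^{1/4}\rho^*$, again take $i$ with $s_i=s$. Let $x=(M_{ij})_{j\ne i}$, and let $M_{-i}$ be $M$ without row and column $i$. The braces in (11) form a vector within $o(s)$ of $M_{-i}x$, whose norm is of order $s$. Also $\Lambda_gs\ge K_0p^{1/4}\sqrt m$.

The inner product of the two noise vectors is $O_P(\sqrt pL^3m)$. The cross terms are $O_P(\Lambda_gs\sqrt{L^3m})$. Hence
$$\sum_{j\ne i}T_{ij}^{(1)}T_{ij}^{(2)}=(1+o_P(1))\Lambda_1\Lambda_2\|M_{-i}x\|^2 .$$
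The leading term is at least $cK_0^2m\sqrt p$, so the second threshold in (5) is exceeded.

In the remaining case, (10) gives $s^2\le CK_0^{2+2/\beta}\rho^*=o(\rho)$. Take $(i,j)$ with $|r_{ij}|\ge\rho$. Since
$$a_{ij}=(M_{ii}+M_{jj})M_{ij}+O(s^2),$$
we have $|M_{ij}|\ge c\rho$. By (11),
$$T_{ij}^{(1)}=(1+o(1))\Lambda_1M_{jj}M_{ij}+O_P(\sqrt{L^3m}).$$
As $\Lambda_1\rho\gg K_0\sqrt m$, the first threshold in (5) is exceeded. ∎

### Proof of Theorem 2

Suppose that the risk stays bounded away from one. Group the labels into $\lfloor p/2\rfloor$ disjoint pairs. We place a prior on $B$ and consider alternatives that correlate one pair. Given $B$, the data of different pairs are independent.

Lemma 5 then applies to an enlarged experiment with $p'\le2p$ labels. Let $P$ be its law under $A=I$, and let $Q$ be its law when labels 1 and 2 are correlated. The lemma yields an event $\mathcal E$ with
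$$P(\mathcal E)\le C/p,\qquad Q(\mathcal E)\ge c. \tag{12}$$
We choose the prior and the alternative so that (12) is impossible.

*Case 1: $\gamma\le u$.* Here $\rho^*=u^{1/\beta}$. Take $B=I$, and let $A^{1/2}$ be the identity except for the block
$$\begin{pmatrix}1-\rho&\rho\\ \rho&1-\rho\end{pmatrix}. \tag{13}$$
The resulting correlation is at least $\rho$. By Lemma 6, $\mathrm{KL}(Q\|P)\le Cnq\rho^\beta=o(\log p)$. But (12) and the data processing inequality give $\mathrm{KL}(Q\|P)\ge c\log(p/C)-\log2$, a contradiction.

*Case 2: $\gamma>u$.* Now $\delta=\gamma^{1/\beta}$ and $q^2>p\log p$. By (D4), $\log(npq)\le q^{o(1)}$.

**Smoothing.** Put $\zeta=(npq)^{-2/\beta}$. Choose a smooth even density $e^{-V}$ as follows. On $|w|\le1-\zeta$, let $V=-\log f$ up to an additive constant. On $w\ge1$, let $V'=1/\zeta$. Interpolate in between with $|V'|\le C/\zeta$ and $|V''|\le C/\zeta^2$.

This density is within $C\zeta^\beta$ of $f$ in total variation. Using it for all innovations changes every rejection probability by $o(1)$, so we make this replacement before applying Lemma 5. Fix a smooth function $\omega$ with
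$$\omega(w)\asymp\{\zeta+(1-|w|)_+\}^{-2},\qquad |\omega'|\le C\omega^{3/2}.$$
Then $(V')^2+|V''|\le C\omega$.

**The prior.** Let $B=\Omega^{-2}$, where $\nu\Omega$ is a standard Wishart matrix with $\nu=C_0q$ degrees of freedom. For a large fixed integer $C_0$, the eigenvalues of $\Omega$ lie in $[1/2,2]\cap[c_0^{-1/2},c_0^{1/2}]$ with probability at least $1-2e^{-q}$. The prior thus gives mass $1-o(1)$ to the parameter space.

Stack the enlarged data into an $N\times q$ matrix $X$, where $N=np'$. Under $P$, the matrix $W=X\Omega$ has i.i.d. entries and is independent of $\Omega$. The marginal density of $X$ is
$$\mathsf m(X)\propto\int_{\Omega\succ0}\exp\Big\{-\sum_eV((X\Omega)_e)+\kappa\log\det\Omega-\frac\nu2\operatorname{tr}\Omega\Big\}\,d\Omega, \tag{14}$$
where $e$ runs over matrix positions and $\kappa=N+(\nu-q-1)/2$.

**The alternative.** Let the $N\times N$ matrix $\Delta$ exchange rows 1 and 2 of each observation and annihilate the other rows. Put $\Pi=\Delta^2$. Let $P_t$ have density $\mathsf m(e^{t\Delta}X)$. This is the model with the same prior and a single correlation, equal to $-\tanh2t$. We take $Q=P_\rho$.

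**Curvature of the marginal likelihood.** Let $E$ be the set of $2nq$ positions with label 1 or 2. For $e\in E$, let $e'$ be the position exchanged with it. For $e\notin E$, let $e'=e$. Put $\omega_e=\omega(W_e)+\omega(W_{e'})$. For $D\in\{\Delta,\Pi\}$, define
$$\mathcal Q_D=\min_{\Theta=\Theta'}\Big\{\sum_e\omega_e(DW+X\Theta)_e^2+\kappa\|\Theta\|_F^2\Big\}, \tag{15}$$
$$\Gamma_D=C\{nq+(1+\|\Omega^{-1}\|^2)\mathcal Q_D\}.$$
The quantity $\mathcal Q_D$ measures how much of the perturbation $DW$ cannot be absorbed by changing the nuisance parameter.

Write $\partial_DF(X)=\frac d{dt}F(e^{tD}X)|_{t=0}$, and define the score $S_D=\partial_D\log\mathsf m+q\operatorname{tr}D$. Let $d=2\lceil\log p\rceil$. Lemmas 7 and 8 show that, under $P$,
$$-\partial_DS_D\le\mathsf E(\Gamma_D\mid X)+S_\Pi, \tag{16}$$
$$\|\Gamma_D\|_{L^d}\le\Gamma_0:=Cnq\gamma/\delta^2=C\log p/\rho^{*2}. \tag{17}$$

**Moments of the score.** Since $V'$ and $V''$ are bounded for fixed $n,p,q$, both $S_D$ and $\partial_DS_D$ have all moments. The integral
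$$\int S_D(e^{tD}X)^{d-1}\,\mathsf m(e^{tD}X)\,e^{tq\operatorname{tr}D}\,dX$$
does not depend on $t$. Differentiating it gives $\mathsf ES_D^d=-(d-1)\mathsf E(S_D^{d-2}\partial_DS_D)$. By (16), (17) and Hölder's inequality,
$$\|S_D\|_{L^d}^2\le d\,(\Gamma_0+\|S_\Pi\|_{L^d}).$$
Since $\Gamma_0\ge d$, taking $D=\Pi$ gives $\|S_\Pi\|_{L^d}\le2\Gamma_0$. Taking $D=\Delta$ then gives $\|S_\Delta\|_{L^d}^2\le3d\Gamma_0$.

The score of the family $P_t$ has the same distribution at every $t$. Hence $|\frac d{dt}P_t(\mathcal E)|\le P_t(\mathcal E)^{1-1/d}\sqrt{3d\Gamma_0}$. Integrating this inequality gives
$$Q(\mathcal E)^{1/d}\le(C/p)^{1/d}+\rho\sqrt{3\Gamma_0/d}=e^{-1/2}+o(1).$$
Thus $Q(\mathcal E)\to0$, which contradicts (12). ∎

### Proofs of Theorem 3 and Corollary 1

If $B$ is known, whitening reduces the problem to $B=I$. The argument in Case 1 above proves the lower bound for every $q$. For the upper bound, use the test with $\hat\Omega=B^{-1/2}$, all columns, and $\epsilon$ replaced by $u$. Then (7), (8) and (10) hold without Lemma 1, and the rest of the proof of Theorem 1 applies.

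For Corollary 1(i), reject $H_0$ when the estimated support is nonempty and apply Theorem 2. For (ii), simulate the second group with both factors equal to the identity. This converts any two-sample test into a test of (2). ∎

## A.2 Lemmas and Their Proofs

Lemmas 1–4 use the setting of the proof of Theorem 1. In Lemmas 2–4, the matrix $G$ is fixed and satisfies (7), and $J$ is a fixed set of at least $q/2$ columns.

**Lemma 1.** *With probability tending to one, (7) holds, and under $H_0$ so does (8).*

**Lemma 2.** *Under $H_0$, $\mathsf P(1/K\le t_i\le K)\to1$. If (8) holds and $J=J^*$, then label $i$ is sharp with probability tending to one.*

**Lemma 3.** *Given $t_i\in[1/K,K]$, a label with $s_i>\sqrt L\delta_1$ is sharp with probability tending to zero.*

**Lemma 4.** *Let $s_i\le\sqrt L\delta_1$. Condition on $t_i\in[1/K,K]$ and on the innovations of label $i$. If the conditional probability of sharpness stays away from zero, then (11) holds with the properties listed after it.*

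The next lemma converts detection at an unknown position into a test of a specified position at a small level. It takes the place of a second moment calculation for the mixture over positions.

**Lemma 5.** *Let $\theta$ be random, and let $Z_0,\dots,Z_{2v}$ be independent given $\theta$. Under $P$, let $Z_1,\dots,Z_{2v}$ have law $P_\theta$. Under $Q$, change only the law of $Z_1$, to $Q_\theta$. Suppose that the rejection probability of a test $\Phi(Z_0,\dots,Z_v)$ increases by at least $\eta>0$ when one uniformly chosen variable among $Z_1,\dots,Z_v$ has its law changed from $P_\theta$ to $Q_\theta$. Then some event satisfies $P(\mathcal E)\le16/(v\eta^2)$ and $Q(\mathcal E)\ge\eta/4$.*

In the application, $Z_j$ is the data of the $j$th pair, and $Z_0$ is the data of the unpaired label, if there is one.

**Lemma 6.** *Let $w$ be a pair of independent innovations, and let $y$ be its image under (13), with $\rho\le1/4$. The Kullback–Leibler divergence of the law of $y$ from that of $w$ is at most $C\rho^\beta$.*

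**Lemma 7.** *In Case 2 of the proof of Theorem 2, (16) holds.*

**Lemma 8.** *In the same setting, (17) holds.*

### Proof of Lemma 1

Let $N_1=n_1p$, and let $W$ be the stacked innovations of the first subsample. The Hanson–Wright inequality and a net of the unit sphere give $\|\tilde B-B\|=O_P(\sqrt{q/N_1})=O_P(\sqrt\epsilon)$. The same bound holds for the square roots, since the eigenvalues are bounded below. This proves (7). It also shows that $B^{-1/2}$ meets the norm constraint on $\hat\Omega$.

*The matrix $W$ is admissible.* Fix a set $I$ of at least $p/2$ labels, and define
$$Z_l=\min_{\|v\|=1}\#\{r\text{ with label in }I:\ W_{rl}\ge1-\delta_1,\ W_{r,-l}v\ge c_1\}.$$
Property (3) holds whenever $Z_l\ge1$.

With probability at least $1-e^{-cN_1\epsilon_1}$, at least $cN_1\epsilon_1$ of these rows have $W_{rl}\ge1-\delta_1$. Their other coordinates are independent of that selection. Half-spaces in $\mathbb R^{q-1}$ have VC dimension $q$, and $N_1\epsilon_1/q\to\infty$. The VC deviation inequality therefore gives
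$$\mathsf P(Z_l<z_0)\le e^{-cN_1\epsilon_1},\qquad z_0=c'N_1\epsilon_1,$$
for a small constant $c'$. If $q\ge p$, a union bound over $I$ and $l$ proves admissibility.

If $q<p$, put $Z=\sum_l\min(Z_l,z_0)$, so that $\mathsf EZ=(1-o(1))qz_0$. Let $k_r$ count the entries of row $r$ that are at least $1-\delta_1$. This is a binomial variable with mean $\bar k\asymp q\epsilon_1$. When the rows are revealed one at a time, the martingale differences of $Z$ are bounded in absolute value by $k_r+\bar k$. For $0\le t\le1/(1+\bar k)$,
$$\mathsf E\{(k_r+\bar k)^2e^{t(k_r+\bar k)}\}\le C\bar k(1+\bar k).$$
The exponential Markov inequality with $t=c/(1+\bar k)$ now gives
$$\mathsf P(Z\le3qz_0/4)\le\exp\{-cN_1\min(1,q\epsilon_1)\}=o(2^{-p}),$$
because $n_1$ and $n_1q\epsilon_1$ both diverge. A union bound over $I$ again proves admissibility.

*Comparison of two admissible matrices.* Under $H_0$, it follows that $B^{-1/2}$ is a valid candidate. The selected $\hat\Omega$ thus produces an admissible matrix $Y=DWG$, where $D$ multiplies label $i$ by some $d_i>0$. Let $\mu$ be a median of the $d_i$, and put $F=G^{-1}$ and $g_l=\|G_{-l,l}\|$.

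Apply (3) to $W$ with $I=\{i:d_i\ge\mu\}$ and $v=G_{\cdot l}$. Then apply it to $Y$ with $I=\{i:d_i\le\mu\}$ and $v=F_{\cdot l}$. On a set $J^*$ of the required size, we obtain
$$\mu\{(1-\delta_1)G_{ll}+c_1g_l\}\le1,\qquad(1-\delta_1)F_{ll}\le\mu .$$
In particular, $\mu\ge1/2$. Since $(FG)_{ll}=1$, (7) gives
$$1-3\epsilon^{1/4}g_l\le F_{ll}G_{ll}\le\frac{\mu G_{ll}}{1-\delta_1}\le\frac{1-c_1g_l/2}{(1-\delta_1)^2}.$$
Hence $g_l\le C\delta_1$ and $|\mu G_{ll}-1|\le C\delta_1$, which is (8). ∎

### Proof of Lemma 2

Each entry of $y_i^{(g)}$ equals $\sqrt{a_{ii}}(w_e+\xi_e)$, where $w_e$ is the innovation in the same position and $\xi_e$ is sub-Gaussian with parameter $2\epsilon^{1/4}$. The expected number of entries with $|\xi_e|>1/4$ is $o(m)$. A fixed proportion of the $|w_e|$ exceed $1/2$. Thus $t_i/\sqrt{a_{ii}}\in[1/4,5/4]$ with probability tending to one.

Under (8), multiplying by $\mu/\sqrt{a_{ii}}$ puts the entries in the form $w_e+\xi_e$ with $\mathsf E(\xi_e^2\mid w_e)\le C\delta_1^2$. Since $\beta<2$, we also have $\mathsf E\psi(w_e)^2\le Ch^\beta$.

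With probability tending to one, each group has at least $cK^\beta m$ entries with $|w_e|\ge1-h/8$. By Chebyshev's inequality, the expected number of these with $|\xi_e|>h/8$ is $O(K^{\beta-2}m)$. Similarly, the expected number of entries with $|w_e+\xi_e|>1+h/4$ is at most
$$CK^{-2}n_0q\,\mathsf E\psi(w_e)^2=o(m).$$
So the rescaled $t_i$ is within $h/4$ of one, and the first part of (4) holds.

Finally, $\psi(z+x)\le\psi(z)(1+|x|/h)$. Given such a $t_i$, this implies $\mathsf E\|\psi(z_i^{(g)})\|^2\le CK^\beta m$. Markov's inequality gives the second part of (4). ∎

### Proof of Lemma 3

Write $z=z_i^{(1)}$, and call $e$ a *band entry* if $||z_e|-1|\le h$. We have $z_e=\theta_ew_e+\xi_e$, where $c/K\le\theta_e\le CK$. The linear form $\xi_e$ is independent of $w_e$ and has standard deviation at least $cs_i/K\ge c\sqrt Lh/K^2$.

A linear form in innovations with variance one falls in an interval of length $x\le1$ with probability at most $Cx^{\min(\beta,1)/2}$. If some coefficient exceeds $\sqrt x$ in absolute value, this follows by conditioning on the other innovations. Otherwise it follows from the Berry–Esseen theorem.

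Thus, given $w_e$, the probability of being a band entry is at most $L^{-3a}$ for a constant $a>0$. Put $R=L^a$. The expected number of band entries with $1-|w_e|\le2Rh$ is at most
$$Cn_0q(Rh)^\beta L^{-3a}=o(m).$$

For the other entries we integrate by parts. Let $\chi(w)$ equal $0$ when $1-|w|\le Rh$, equal $1$ when $1-|w|\ge2Rh$, and be linear in between. Then $|(\chi f)'|\le Cf/(Rh)$. Let $F$ be the odd function with $F'(x)=h^{-1}1\{||x|-1|\le h\}$, and put
$$\Psi=\min\Big\{1,\Big(2-\frac{\|\psi(z)\|}{\sqrt{K^3m}}\Big)_+\Big\}.$$
Sharpness implies $\Psi=1$. On the support of $\Psi$, both $\sum_e|F(z_e)|$ and $\sum_eF(z_e)^2$ are at most $CK^3m$. The gradient of $\Psi$ in the innovations of label $i$ has norm at most $CK/(h\sqrt{K^3m})$.

Integration by parts in $w_e$ gives
$$\theta_e\mathsf E[\Psi\chi(w_e)F'(z_e)]=-\mathsf E\Big[F(z_e)\Big\{\Psi\frac{(\chi f)'}f(w_e)+\chi(w_e)\frac{\partial\Psi}{\partial w_e}\Big\}\Big].$$
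Sum over $e$ and apply the Cauchy–Schwarz inequality. The expectation of $\Psi$ times the number of remaining band entries is at most $C(K^4m/R+K^2)=o(m)$. Sharpness requires $m$ band entries, so its probability tends to zero. ∎

### Proof of Lemma 4

Fix a group and omit its index. Let $w_v$ be its $n_0\times q$ array of innovations with label $v$. Write $z=z^0+\xi$, where $z^0_e=M_{ii}(w_iG)_e/t_i$ is fixed by the conditioning. Each $\xi_e$ is sub-Gaussian with parameter $CKs_i=o(H)$.

The functions $\log\phi'$ and $\log\psi_H$ are $1/H$-Lipschitz. Consequently, uniformly in $e$ and in every fixed moment norm,
$$\phi'(z_e)/\phi'(z_e^0)\to1,\qquad\psi_H(z_e)/\psi_H(z_e^0)\to1. \tag{18}$$
A band entry has $\phi'(z_e)\ge1/(2H)$. Since sharpness has probability bounded below, (4), (9) and (18) imply
$$\lambda:=\sum_e\phi'(z_e^0)\ge\frac m{3H},\qquad\|\psi_H(z^0)\|^2\le L^3m. \tag{19}$$
Put $\Lambda=\sigma^2\lambda/t_i$. Then $\Lambda\ge cm/(KL\delta_1)$. Together with $\sqrt m/\delta_1\ge cK_0^{1/2-1/\beta}/\rho^*$, this gives the bound on $\Lambda$ in (11).

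Decompose
$$T_{ij}=M_{ij}\sum_e\phi(z_e)(w_iG)_e+U_j,\qquad U_j=\sum_{v\ne i}M_{jv}\sum_e\phi(z_e)(w_vG)_e .$$
On the event of sharpness, the first sum over $e$ has absolute value at most $C\sqrt{L^3m\,n_0q}$. Its ratio to $\Lambda$ is at most $CKL^{5/2}\epsilon_1^{1/\beta-1/2}=o(1)$. This ratio is $\zeta_g$.

By (6),
$$\mathsf EU_j=\frac1{t_i}\sum_{v\ne i}M_{jv}M_{iv}\sum_{e=(k,l)}\sum_{l'}G_{l'l}^2\,\mathsf E\{\tau((w_v)_{kl'})\phi'(z_e)\}.$$
By (7) and (18), the inner double sum is $(1+o(1))\sigma^2\lambda$, uniformly in $v$. This gives the mean in (11).

Let $N_j=U_j-\mathsf EU_j$. For a unit vector $\alpha$, we can write $\sum_j\alpha_jU_j=\langle\phi(z),x\rangle$, where $x$ is a linear image of the unconditioned innovations under a map of norm at most $C$. The map producing $\xi$ has norm at most $CKs_i\le H$. The Poincaré inequality, with (9), (18) and (19), gives
$$\operatorname{Var}\langle\phi(z),x\rangle\le C\sum_e\mathsf E\{\phi(z_e)^2+H^2\phi'(z_e)^2x_e^2\}\le CL^3m.$$
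The two groups are independent, which completes the proof. ∎

### Proof of Lemma 5

Average $\Phi$ over permutations of its last $v$ arguments. Let $I$ be a uniformly random $v$-element subset of $\{1,\dots,2v\}$. Put $\xi_j=1$ for $j\in I$ and $\xi_j=-1$ otherwise, and define
$$g_j=\mathsf E_I\{\xi_j\Phi(Z_0,Z_I)\}.$$
The centered vector $\xi$ has a covariance matrix of norm $2v/(2v-1)\le2$. Hence $\sum_jg_j^2\le2$ for every data set. By exchangeability, $\mathsf E_Pg_1^2\le1/v$.

Under $Q$, conditioning on whether $1\in I$ gives $\mathsf E_Qg_1\ge\eta/2$. Since $g_1\le1$, the event $\mathcal E=\{g_1\ge\eta/4\}$ has both required properties. ∎

### Proof of Lemma 6

Put $x=\rho(w_1-w_2)/(1-w_1)$, so that $1-y_1=(1-w_1)(1+x)$. By symmetry, the divergence equals
$$-\log(1-2\rho)-4(\beta-1)\mathsf E\log(1+x).$$
We have $x\ge-\rho$ and $\mathsf P(|x|>t)\le C(\rho/t)^\beta$.

The claim is immediate for $\beta=1$. For $\beta<1$, integrating the tail gives $\mathsf E|\log(1+x)|\le C\rho^\beta$. For $1<\beta<2$, it gives
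$$\mathsf E|\log(1+x)-x|\le C\,\mathsf E\min(x^2,|x|)\le C\rho^\beta.$$
In this last case $\mathsf Ex=\rho\,\mathsf E\{w_1/(1-w_1)\}=\rho/(2\beta-2)$, so the terms linear in $\rho$ cancel. ∎

### Proof of Lemma 7

Fix $X$, and write the integrand in (14) at $e^{tD}X$ as $e^{-F(t,\Omega)}$. Let $\Theta(\Omega)$ be a smooth symmetric-matrix field with compact support in the positive definite cone. Denote its derivative, a linear operator on symmetric matrices, by $\nabla\Theta$.

For small $t$, substitute $\Omega+t\Theta(\Omega)$ for $\Omega$. Jensen's inequality gives
$$\log\frac{\mathsf m(e^{tD}X)}{\mathsf m(X)}\ge\mathsf E\big[F(0,\Omega)-F(t,\Omega+t\Theta)+\log\det(I+t\nabla\Theta)\mid X\big],$$
with equality at $t=0$. Put $U=DW+X\Theta$. The second derivative of $e^{tD}X(\Omega+t\Theta)$ at zero is $2DU-\Pi W$. Comparing second derivatives in the last display yields
$$-\partial_DS_D\le\mathsf E\Big[\sum_eV''(W_e)U_e^2+\langle V'(W),2DU-\Pi W\rangle+\kappa\operatorname{tr}\{(\Omega^{-1}\Theta)^2\}+\operatorname{tr}\{(\nabla\Theta)^2\}\ \Big|\ X\Big]. \tag{20}$$

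We apply (20) to the minimizer in (15). This field is smooth, and both it and its derivative grow at most polynomially in $\Omega$. To justify its use, multiply it by a smooth cutoff of $\operatorname{tr}(\Omega+\Omega^{-1})/R$ and let $R\to\infty$. Dominated convergence applies because of the factor $(\det\Omega)^\kappa e^{-\nu\operatorname{tr}\Omega/2}$.

The first term in (20) is at most $C\mathcal Q_D$, and the third is at most $\|\Omega^{-1}\|^2\mathcal Q_D$. Since $\omega_e=\omega_{e'}$,
$$|\langle V'(W),DU\rangle|\le C\sum_{e\in E}\omega_e^{1/2}|U_e|\le C(nq+\mathcal Q_D).$$
Also, $-\mathsf E[\langle V'(W),\Pi W\rangle\mid X]=\partial_\Pi\log\mathsf m\le S_\Pi$.

It remains to bound the last term. Let $\mathcal L\Theta=X\Theta$, let $\mathcal W$ multiply position $e$ by $\omega_e^{1/2}$, and put $\mathcal G=\mathcal L^*\mathcal W^2\mathcal L+\kappa I$. The normal equation of (15) is $\mathcal L^*\mathcal W^2U+\kappa\Theta=0$. Differentiate it in $\Omega$, using $W=\mathcal L\Omega$ and the fact that $D$ commutes with $\mathcal W$. This gives
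$$\nabla\Theta=-\mathcal G^{-1}\mathcal L^*\mathcal W(D+\mathcal K)\mathcal W\mathcal L,\qquad \mathcal K_{e\tilde e}=\frac{U_e}{\sqrt{\omega_e\omega_{\tilde e}}}\,\frac{\partial\omega_e}{\partial W_{\tilde e}}.$$
The entry $\mathcal K_{e\tilde e}$ vanishes unless $\tilde e\in\{e,e'\}$, and its absolute value is at most $C\omega_e^{1/2}|U_e|$.

The operator $\mathcal P=\mathcal W\mathcal L\mathcal G^{-1}\mathcal L^*\mathcal W$ is a contraction. As an operator on $N\times q$ matrices, $D$ has squared Frobenius norm $2nq$. Therefore
$$\operatorname{tr}\{(\nabla\Theta)^2\}=\operatorname{tr}\big[\{\mathcal P(D+\mathcal K)\}^2\big]\le\|D+\mathcal K\|_F^2\le C(nq+\mathcal Q_D).$$
Substituting these bounds in (20) proves (16). ∎

### Proof of Lemma 8

We construct a symmetric $\Theta$ that cancels $DW$ at every position close to the edge. Call an event *overwhelming* if its complement has probability at most $\exp(-q^c)$ for some $c>0$. Since $\log(npq)\le q^{o(1)}$, we may intersect polynomially many such events.

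Fix small constants $0<a_1<a_0<1/2$, to be chosen in the order $a_0$, then $a_1$. In Steps 1 and 2 the other constants do not depend on them. Condition on the overwhelming event that $\max_e|W_e|\le1+a_0$, and on an $\Omega$ with eigenvalues in $[1/2,2]$. The entries of $W$ remain i.i.d. and symmetric, with variance $\sigma^2+o(1)$. They satisfy $\mathsf P(|W_e|\ge1-x)\asymp x^\beta$ for $\zeta\le x\le2$.

*Step 1: bounds within a column.* Let $S(x)=\{e:|W_e|\ge1-x\}$, and let $\bar S(x)$ be its closure under $e\mapsto e'$. Let $I_l(x)$ be the set of rows occurring in column $l$ of $\bar S(x)$. We use $x=a_0\delta$ and the values $x=2^ja_1\delta\le2$, $j\ge0$.

Bernstein's inequality gives $|I_l(x)|\le C(Nx^\beta+\sqrt q)$ with overwhelming probability. Note that $N\delta^\beta\le2q$.

The set $I_l(x)$ depends only on column $l$ of $W$. The submatrix formed by these rows and the other columns therefore has independent, centered, bounded entries. With overwhelming probability its norm is at most $C(\sqrt q+|I_l(x)|^{1/2})$, and the least singular value of its transpose is at least $c\sqrt q-C|I_l(x)|^{1/2}$ (Vershynin, 2018, Theorems 4.4.5 and 4.6.1).

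Restore column $l$ and multiply by $\Omega^{-1}$. For small $a_1$, we obtain
$$\|X_{I_l(x),\cdot}\|^2\le C(q+Nx^\beta), \tag{21}$$
$$\|X'Z\|_F^2\ge c_2q\|Z\|_F^2\quad\text{for every }Z\text{ supported on }\bar S:=\bar S(a_1\delta). \tag{22}$$

*Step 2: the symmetry constraint.* We show that, with overwhelming probability,
$$|\operatorname{tr}\{(X'Z)^2\}|\le\tfrac12c_2q\|Z\|_F^2\quad\text{for every }Z\text{ supported on }\bar S. \tag{23}$$

Obtain $W^\circ$ from $W$ by replacing the entries in $S(a_0\delta)$ with their signs, and put $X^\circ=W^\circ\Omega^{-1}$. The entries of $W-W^\circ$ are independent, symmetric and bounded by $a_0$. The argument of Step 1 shows that, on the rows $I_l(a_0\delta)$, the matrix $X^\circ$ has norm at most $C\sqrt q$ and $X-X^\circ$ has norm at most $Ca_0\sqrt q$.

Replacing $X$ by $X^\circ$ thus changes the left side of (23) by at most $Ca_0q\|Z\|_F^2$. Choose $a_0$ so that $Ca_0\le c_2/4$.

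On matrices supported on $\bar S(a_0\delta)$, consider the bilinear form
$$(Z,\tilde Z)\mapsto\operatorname{tr}(X^{\circ\prime}ZX^{\circ\prime}\tilde Z).$$
It has norm at most $Cq$. Its coefficient at the positions $(r,l)$ and $(r',l')$ is $X^\circ_{rl'}X^\circ_{r'l}$. By Hoeffding's inequality, all these coefficients have absolute value at most $\sqrt q$ with overwhelming probability.

Given $W^\circ$, the form is fixed. The set $S(a_1\delta)$ is then obtained by keeping each element of $S(a_0\delta)$ independently, with a common probability at most $C(a_1/a_0)^\beta$. We apply the following theorem.

> **Random paving** (Bourgain and Tzafriri, 1991; Tropp, 2008, Theorem 5). For each $\eta\in(0,1)$ there is $\pi_0>0$ with the following property for all large $d_0$. Let $T$ be a $d_0\times d_0$ matrix of norm one whose entries have absolute value at most $(\log d_0)^{-2}$. Let $R$ be diagonal with independent Bernoulli$(\pi_0)$ entries. Then $\mathsf E\|RTR\|^{j}\le\eta^{j}$ for $j=2\lceil\log d_0\rceil$.

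By monotonicity, the conclusion also holds for smaller sampling probabilities. Markov's inequality gives $\mathsf P(\|RTR\|>3\eta)\le d_0^{-2}$.

Split $Z$ into its part on $S(a_1\delta)$ and its part on the remaining positions of $\bar S$. Reindex the second part by $e\mapsto e'$. This expresses our form through four matrices indexed by $S(a_0\delta)$, each restricted to $S(a_1\delta)$.

Divide each matrix by $Cq$. Enlarge it to dimension $d_0=\lceil\exp(q^{1/5})\rceil$ by appending a diagonal block with equal entries and norm one. All entries are now $O(q^{-1/2})=o((\log d_0)^{-2})$, so the theorem applies. Taking $\eta$ small and then $a_1$ small bounds the restricted form by $c_2q/4$ with overwhelming probability. This proves (23).

*Step 3: cancellation near the edge.* The adjoint of the map $\Theta\mapsto(X\Theta)|_{\bar S}$ on symmetric matrices sends $Z$ to $(X'Z+Z'X)/2$. By (22) and (23),
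$$\|(X'Z+Z'X)/2\|_F^2=\tfrac12\|X'Z\|_F^2+\tfrac12\operatorname{tr}\{(X'Z)^2\}\ge\tfrac14c_2q\|Z\|_F^2 .$$
The map therefore has a right inverse of norm at most $C/\sqrt q$. Since $DW$ is bounded and supported on $E$, there is a symmetric $\Theta$ with
$$DW+X\Theta=0\ \text{ on }\bar S,\qquad\|\Theta\|_F^2\le C|\bar S\cap E|/q. \tag{24}$$

For $e\notin\bar S$, we have $\omega_e\le C\sum_xx^{-2}1\{e\in\bar S(x)\}$, where $x$ runs over the dyadic values in Step 1. By (21) and $\beta<2$,
$$\sum_{e\notin\bar S}\omega_e(X\Theta)_e^2\le C\sum_xx^{-2}(q+Nx^\beta)\|\Theta\|_F^2\le Cq\delta^{-2}\|\Theta\|_F^2 .$$
Also, $\kappa\le Cq/\gamma\le Cq\delta^{-2}$. Using (24) in (15), we conclude that, with overwhelming probability,
$$\mathcal Q_D\le C\sum_{e\in E\setminus\bar S}\omega_e+C\delta^{-2}|\bar S\cap E|\le C\Sigma,\qquad\Sigma:=\sum_{e\in E}\min\{\omega(W_e),\delta^{-2}\}.$$

*Step 4: moments.* Remove the conditioning. The variable $\Sigma$ is a sum of $2nq$ independent terms in $[0,\delta^{-2}]$, each with mean at most $C\gamma\delta^{-2}$. Bernstein's inequality gives
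$$\|\Sigma\|_{L^d}\le C\delta^{-2}(nq\gamma+d)\le Cnq\gamma\delta^{-2},$$
because $nq\gamma>\log p$. Since $\gamma\delta^{-2}\ge1$, this gives the required bound for $\Gamma_D$ on the overwhelming event.

On its complement, use $\mathcal Q_D\le C\zeta^{-2}\|W\|_F^2$ and $\|\Omega^{-1}\|\le\operatorname{tr}\Omega^{-1}$. Each diagonal entry of $\Omega^{-1}$ is distributed as $\nu/\chi^2_{\nu-q+1}$, and $d=o(q)$. Hence $\|\Gamma_D\|_{L^{2d}}\le(npq)^C$.

By the Cauchy–Schwarz inequality, the complement contributes at most $(npq)^C\exp\{-q^c/(2d)\}=o(1)$ to the $L^d$ norm. This proves (17). ∎
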